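\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Who Pays for a Promotion in a Polling Model\\ with Mixed Gated/Exhaustive Service?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a cyclic polling system with Poisson arrivals and switch-over times under the mixed discipline of Boon and Adan: high priority customers are served exhaustively and low priority customers are gated. Suppose that some of the low priority traffic of one queue is promoted to high priority. This lowers the mean amount of work in the system. We prove that it nevertheless strictly increases the mean waiting time of every customer type, in every queue. The result holds for any number $N\geq2$ of queues, any load below one, and all service and switch-over time distributions with finite second moments.

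For the other queues we find the best possible bound on the relative increase in terms of the loads of the queue where the promotion takes place. In particular, changing a queue with load $\rho_j$ from gated to exhaustive service multiplies the mean waiting time in every other queue by a factor strictly between $1$ and $(1+\rho_j)/(1-\rho_j)$. The monotonicity does not extend to distributions: for every sufficiently large integer $p$ there is a system with three queues in which a promotion in one queue lowers the $p$-th moment of a waiting time in another.
\end{abstract}

\section{Introduction}

Two things change for a customer who is moved from low to high priority in a queue with mixed gated/exhaustive service, the discipline introduced by Boon and Adan \cite{BA}. He may overtake the low priority customers, and he may pass the gate. The first privilege only rearranges a visit. The second moves work to an earlier cycle, and so it is felt in all queues. In the present paper we ask who pays for such a \emph{promotion}, and how much.

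The answer is not dictated by a conservation argument. A promotion leaves the mean cycle time and all mean visit times unchanged, and it \emph{reduces} the mean amount of work in the system. It is therefore conceivable that a suitably placed queue shares in the gain. Indeed, Boon and Adan found that opening the gate for customers who already have priority can even help the customers whom they overtake. In their numerical examples, however, the other queues are always worse off.

We show that this is a general law. In a stable cyclic system with Poisson arrivals and finite second moments, a promotion in queue $Q_j$ strictly increases the mean waiting time of every type of customer. Moreover, every type outside $Q_j$ satisfies
\begin{equation}\label{intro}
1<\frac{E(W')}{E(W)}<\frac{1+\rho_{jL}-\rho_{jH}}{1+\rho'_{jL}-\rho'_{jH}},
\end{equation}
where $\rho_{jH}$ and $\rho_{jL}$ are the high and low priority loads of $Q_j$, and primes refer to the system after the promotion. Both bounds are best possible. The upper bound does not involve the number of queues, their order, the total load or any distribution. The whole gain thus goes to the promoted customers, who change type. Promoting \emph{all} customers of a gated queue makes it exhaustive, so \eqref{intro} also compares the two classical disciplines queue by queue.

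Earlier comparisons of service disciplines concern aggregate quantities or limiting regimes. Levy, Sidi and Boxma \cite{LSB} order disciplines by the total amount of work, using sample paths. The pseudo-conservation law of Boxma and Groenendijk \cite{BG} determines one weighted sum of the mean waiting times. Closest to our result is the work of Van der Mei and Levy \cite{ML}. For branching-type disciplines they prove that the scaled mean waiting times in the heavy traffic limit are monotone in the ``exhaustiveness'' of the disciplines. We are not aware of an earlier proof of either inequality in \eqref{intro} for general systems at a fixed load, even with only gated and exhaustive queues. A coupling of waiting times cannot provide one, because we also show that a promotion may lower a high moment of the waiting time in another queue.

Our starting point is classical. Linear equations for the covariances of visit times go back to Ferguson and Aminetzah \cite{FA}. The power series that we use are generating functions of mean descendant set contributions, in the spirit of Konheim, Levy and Srinivasan \cite{KLS} and of their individual station technique \cite{SLK}. The main new ingredient is that the autocorrelations of these series are monotone, although their coefficients need not be. The mixed discipline supplies a continuous path from gated to exhaustive service, and along this path the derivative of a mean waiting time is controlled by differences of such correlations.

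The paper is organised as follows. Section \ref{model} describes the model. In Section \ref{cycles} we express cycle and intervisit times in uncorrelated random variables, and Section \ref{auto} establishes the monotonicity of the autocorrelations. The main theorem is proved in Section \ref{means}, and the counterexample for higher moments in Section \ref{higher}. We end with a numerical illustration and some extensions.

\section{Notation and model description}\label{model}

One server visits $Q_1,\dots,Q_N$ in cyclic order, where $N\geq2$. It is convenient to let $S_i$ denote the switch-over time \emph{into} $Q_i$. The server keeps switching when the system is empty. Type $iH$ and type $iL$ customers arrive at $Q_i$ in Poisson streams with rates $\lambda_{iH}$ and $\lambda_{iL}$, and have service times $B_{iH}$ and $B_{iL}$. All arrival streams, service times and switch-over times are independent, and all second moments are finite. We write
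\begin{gather*}
h_i=\rho_{iH}=\lambda_{iH}E(B_{iH}),\qquad l_i=\rho_{iL}=\lambda_{iL}E(B_{iL}),\qquad \rho_i=h_i+l_i,\\
r_i=\frac{l_i}{1-h_i},\qquad v_i=\lambda_{iH}E(B_{iH}^2)+\lambda_{iL}E(B_{iL}^2).
\end{gather*}
We assume that $\rho_i>0$ for all $i$, that $\rho=\sum_i\rho_i<1$, and that $\sum_iE(S_i)>0$. The system is in steady state, cf.\ \cite{BA,Resing}. The mean cycle time is $E(C)=\sum_iE(S_i)/(1-\rho)$.

During a visit to $Q_i$ the server serves the type $iL$ customers who were present at the visit beginning, and all type $iH$ customers, including those who arrive during the visit. Type $iH$ has non-preemptive priority, and each type is served in order of arrival. The queue is gated if $h_i=0$ and exhaustive if $l_i=0$.

Let $C_i$ be a cycle consisting of a visit to $Q_i$ and the following intervisit time $I_i$, so that $E(I_i)=(1-\rho_i)E(C)$. The mean waiting times derived in \cite[Section 6]{BA} can be written as
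\begin{align}
E(W_{iH})&=\frac1{2(1-h_i)}\left(v_i+\frac{E(I_i^2)}{E(C)}\right),\label{WH}\\
E(W_{iL})&=\frac1{2E(C)}\left((1+r_i)E(C_i^2)+\frac{2h_i}{1-h_i}E(I_iC_i)\right).\label{WL}
\end{align}

In a \emph{promotion} in $Q_j$, each arriving type $jL$ customer is independently relabelled as type $jH$, with a probability that may depend on his service time. Primes refer to the steady state of the resulting system, and we always assume that $h_j'>h_j$. Note that $\rho_j$, $v_j$ and $E(C)$ do not change.

\section{Cycle times and intervisit times}\label{cycles}

Cycle $n\in\mathbb Z$ consists of the switch-over and visit times $S_{1,n},V_{1,n},\dots,S_{N,n},V_{N,n}$. Let $I_{k,n}$ be the intervisit time that precedes $V_{k,n}$. Let $C_{k,n}$ and $C^*_{k,n}$ be the cycles that end at the beginning and at the completion of that visit. We suppress $n$ and write $z$ for the shift from $n$ to $n-1$. Then
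\begin{equation}\label{windows}
I_k=S_k+\sum_{m<k}(S_m+V_m)+z\sum_{m>k}(S_m+V_m),\qquad C_k=I_k+zV_k,\qquad C_k^*=I_k+V_k.
\end{equation}
The visit $V_k$ consists of the type $kL$ work that arrives in $C_k$ and the type $kH$ work that arrives in $C_k^*$. We define $\eps_k$ by
\begin{equation}\label{visit}
V_k=l_kC_k+h_kC_k^*+\eps_k.
\end{equation}

\begin{lemma}\label{noise}
All variables $\eps_{k,n}$ and $S_{k,n}$ are mutually uncorrelated, and $\Var(\eps_{k,n})=v_kE(C)$.
\end{lemma}

\begin{proof}
Start the clock at a visit completion that precedes all cycles involved. Let $\mathcal F_t$ contain the state at that epoch, including the service times of those present, all later switch-over times, and the arrivals up to time $t$ with their service times. The compensated work arrival processes of the $2N$ types are orthogonal square integrable martingales. Visit beginnings and completions are stopping times with finite means. Now $\eps_{k,n}$ is the increment of the $kL$ martingale over $C_{k,n}$ plus that of the $kH$ martingale over $C^*_{k,n}$. For each martingale these intervals are disjoint for different $n$, and the switch-over times are $\mathcal F_0$-measurable. Optional stopping gives both claims.
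\end{proof}

Let $\PP$ be the set of power series in $z$ with nonnegative summable coefficients. We write $R_n$ for the coefficients of a series $R$, and
\[
\ip{R}{\tilde R}=\sum_nR_n\tilde R_n,\qquad\text{so that}\qquad \ip{R}{z^k\tilde R}=\sum_nR_{n+k}\tilde R_n .
\]
Substituting \eqref{windows} into \eqref{visit} gives a linear system for $V_1,\dots,V_N$. Every entry in row $k$ of its coefficient matrix lies in $\PP$ and equals $\rho_k$ at $z=1$. Since $\rho<1$, iteration of this system converges geometrically, both for stationary sequences with finite mean and for absolutely summable power series.

We call $S_1,\eps_1,\dots,S_N,\eps_N$ the \emph{sources}. The iteration shows that each sequence $A$ in \eqref{windows} has the form $A=\sum_s\hat A^s(z)\,s$, summed over the sources, with $\hat A^s\in\PP$. The \emph{responses} $\hat A^s$ are the unique summable solution of \eqref{windows}--\eqref{visit} when $s$ is replaced by $1$ and the other sources by $0$. By Lemma \ref{noise},
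\begin{equation}\label{cov}
\mathrm{Cov}(A_n,\tilde A_n)=\sum_s\Var(s)\,\ip{\hat A^s}{\hat{\tilde A}{}^s}.
\end{equation}
We drop the superscript when the source is fixed.

By renumbering, we may assume that the customers whose waiting time we study are in $Q_N$. Put $u=1-z$ and
\[
a_k=1-h_ku,\qquad b_k=1+l_ku,\qquad q_k=1-h_k-l_kz,\qquad G_k=a_k/b_k.
\]
\emph{The symbols $h,l,r,a,b,q$ without index refer to $Q_N$.} Both $a_k$ and $1/b_k$ are probability generating functions, of a Bernoulli variable with mean $h_k$ and a geometric variable with mean $l_k$. So $\Gamma=G_1\cdots G_{N-1}$ generates a distribution with mean $\bar\rho=\rho-\rho_N$. Define
\begin{equation}\label{TJ}
T=\frac{1-\Gamma}{u},\qquad J=\frac1{1-aT/q}.
\end{equation}
The coefficients $T_k=\sum_{m>k}\Gamma_m$ are tail probabilities, and $T(1)=\bar\rho$. The series $aT/q\in\PP$ has value $\bar\rho/(1-\rho_N)<1$ at $z=1$, so $J\in\PP$.

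\begin{lemma}\label{resp}
\begin{enumerate}
\item[(i)] Let $D=G_1\cdots G_{m-1}$ if $s=S_m$, and $D=G_1\cdots G_{m-1}/b_m$ if $s=\eps_m$ with $m<N$. With $w=DJ/q$,
\[
\hat I_N=qw,\qquad \hat C_N=aw,\qquad \hat C_N^*=bw,\qquad \hat V_N=\rho_Nw.
\]
\item[(ii)] If $s=\eps_N$, then $\hat C_N=zJ/q$ and $\hat I_N=T\hat C_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\hat C_0^*=z\hat C_N^*$. Equations \eqref{windows} and \eqref{visit} give
\begin{gather}
a_k\hat V_k=\rho_k\hat C_k+\hat\eps_k,\qquad b_k\hat V_k=\rho_k\hat C_k^*+\hat\eps_k,\label{rel1}\\
\hat C_k=\hat C^*_{k-1}+u\hat S_k,\qquad G_k\hat C_k^*=\hat C_k+u\hat\eps_k/b_k.\label{rel2}
\end{gather}
Since $a-zb=uq$, we also have $a\Gamma-zb=u(q-aT)=uq/J$.

In case (i), define $w=\hat V_N/\rho_N$. By \eqref{rel1}, $\hat C_N=aw$ and $\hat C_N^*=bw$, so $\hat I_N=(a-\rho_Nz)w=qw$. Applying \eqref{rel2} around the cycle gives $\Gamma\hat C_N=z\hat C_N^*+uD$. Hence $w=DJ/q$.

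In case (ii), \eqref{rel2} gives $a\Gamma\hat C_N=z(b\hat C_N+u)$, so $\hat C_N=zJ/q$. By \eqref{rel1}, $a\hat I_N=q\hat C_N-z=z(J-1)=zaTJ/q$.
\end{proof}

\section{Monotone autocorrelations}\label{auto}

We call $R\in\PP$ \emph{regular} if $\ip{R}{z^kR}$ is nonincreasing in $k\geq0$. Two observations are used repeatedly. First,
\begin{equation}\label{first}
\ip RR-\ip R{zR}=\tfrac12\ip{uR}{uR}>0\qquad\text{for }R\in\PP,\ R\neq0.
\end{equation}
Second, by linearity, for every $P\in\PP$,
\begin{equation}\label{shift}
\text{if $\ip R{z^k\tilde R}$ is nonincreasing in $k\geq0$, then so is $\ip R{z^kP\tilde R}$.}
\end{equation}

A nonzero series in $\PP$ is \emph{log-concave} if its coefficients have no internal zeros and satisfy $R_k^2\geq R_{k-1}R_{k+1}$. Convolutions and tail sums of log-concave sequences are log-concave; see, e.g., \cite{KG}. So $a_k$, $1/b_k$, $1/q$, $T$ and all their products are log-concave. The next lemma is a form of Wintner's classical result on symmetric unimodal distributions.

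\begin{lemma}\label{smooth}
If $R$ is regular and $D$ is log-concave, then $DR$ is regular.
\end{lemma}

\begin{proof}
The sequence $\ip{DR}{z^kDR}$, $k\in\mathbb Z$, is the convolution of the corresponding sequences of $D$ and $R$. Both are even, and nonincreasing for $k\geq0$; for $D$ this holds because the sequence is even and log-concave. Both are therefore nonnegative combinations of indicators of intervals $\{-n,\dots,n\}$. The convolution of two such indicators is nonincreasing for $k\geq0$.
\end{proof}

\begin{lemma}\label{tail}
For all $k\geq0$ we have $\sum_{m>k}T_m\leq\bar\rho\,T_k$.
\end{lemma}

\begin{proof}
We have $1/\Gamma_0\geq\prod_{k<N}(1+h_k)(1+l_k)\geq1+\bar\rho$. Hence $T_0\geq\bar\rho/(1+\bar\rho)$, and $\sum_{m>0}T_m=\bar\rho-T_0\leq\bar\rho\,T_0$. Log-concavity gives $T_{k+m}\leq T_kT_m/T_0$. Now sum over $m\geq1$.
\end{proof}

The following proposition is the key step.

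\begin{proposition}\label{key}
The series $J$ is regular. Moreover, for $w=J/q$ the sequence $\ip{Tw}{z^kw}$ is nonincreasing in $k\geq0$, and
\begin{equation}\label{YW}
(1-r)\ip ww\leq\ip w{uw}+\frac{\ip{Tw}w}{1-h}.
\end{equation}
\end{proposition}

\begin{proof}
Let $F=aT/(1-h)$, so that $F_m=T_m+\frac h{1-h}T_{m-1}$ with $T_{-1}=0$. Stability means that $\bar\rho<(1-h)(1-r)$, so $r+F(1)<1$. For $k\geq2$,
\begin{equation}\label{Fbounds}
\sum_{m\geq k}F_m\leq(1-h)(1-r)F_{k-1},\qquad F_{k-2}\geq(1-h)F_{k-1}.
\end{equation}
The first inequality follows from Lemma \ref{tail}. The second holds because $T_m$ is nonincreasing, which gives $(1-h)F_1\leq T_0=F_0$ and $F_1\geq F_2\geq\cdots$.

For $k\in\mathbb Z$ let $\gamma_k=\ip w{z^kw}$ and $\delta_k=\gamma_{k-1}-\gamma_k$. Then $\gamma_{-k}=\gamma_k$ and $\delta_{1-k}=-\delta_k$. By \eqref{TJ} the series $(1-rz-F)w$ is constant. Taking its inner product with $z^kw$ gives
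\begin{equation}\label{rec}
\gamma_k=r\gamma_{k-1}+\sum_{m\geq0}F_m\gamma_{k-m},\qquad k\geq1.
\end{equation}
So $\delta_k$ satisfies the same recursion for $k\geq2$. The maximum of $|\delta_k|$ is positive and is attained. Since $r+F(1)<1$, it is not attained at any $k\geq2$. By antisymmetry and \eqref{first},
\begin{equation}\label{max}
|\delta_k|\leq\delta_1\qquad\text{for all }k\in\mathbb Z.
\end{equation}

Put $\zeta_k=\delta_k-r\delta_{k+1}$ and $\Delta_k=\zeta_k-r\zeta_{k-1}$. Since $J=(1-h)(1-rz)w$,
\[
\ip J{z^{k-1}J}-\ip J{z^kJ}=(1-h)^2\Delta_k.
\]
By \eqref{first}, $\Delta_1>0$. We prove $\Delta_k\geq0$ for $k\geq2$ by induction. For such $k$ the recursion gives $\Delta_k=\sum_{m\geq0}F_m\zeta_{k-m}$, that is,
\begin{equation}\label{Delta}
(1-F_0)\Delta_k=rF_0\zeta_{k-1}+\sum_{m=1}^{k-1}F_m\zeta_{k-m}+\sum_{m\geq k}F_m\zeta_{k-m}.
\end{equation}
By \eqref{max}, $\zeta_1\geq(1-r)\delta_1$, and $\zeta_n\geq-(1+r)\delta_1$ for all $n$. The induction hypothesis yields $\zeta_n\geq r^{n-1}(1-r)\delta_1\geq0$ for $1\leq n<k$. Hence the first two terms on the right of \eqref{Delta} add up to at least $(1-r)(rF_{k-2}+F_{k-1})\delta_1$. For $k=2$ this is immediate, and for $k\geq3$ we keep only $m=k-2$ and $m=k-1$. Using \eqref{Fbounds},
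\[
(1-F_0)\Delta_k\geq(1-r)F_{k-1}\delta_1\big[r(1-h)+1-(1+r)(1-h)\big]=(1-r)hF_{k-1}\delta_1\geq0.
\]
So $J$ is regular.

By Lemma \ref{smooth}, $w$ is regular as well, so $\delta_k\geq0$ for $k\geq1$. With \eqref{max} and Lemma \ref{tail} we obtain, for $k\geq0$,
\[
\ip{Tw}{z^kw}-\ip{Tw}{z^{k+1}w}=\sum_mT_m\delta_{k+1-m}\geq\Big(T_k-\sum_{m>k}T_m\Big)\delta_1\geq0.
\]
Finally, \eqref{rec} with $k=1$ reads $(1-r)\gamma_0=\delta_1+\ip{Tw}{zw}+\frac h{1-h}\ip{Tw}w$. Since $\ip{Tw}{zw}\leq\ip{Tw}w$, this implies \eqref{YW}.
\end{proof}

\section{Mean waiting times}\label{means}

\begin{theorem}\label{main}
Consider a promotion in $Q_j$ in the model of Section \ref{model}.
\begin{enumerate}
\item[(i)] For every customer type in every queue $Q_i$ with $i\neq j$,
\[
1<\frac{E(W')}{E(W)}<\frac{1+l_j-h_j}{1+l_j'-h_j'}.
\]
For any given loads of $Q_j$ before and after the promotion, neither bound can be improved.
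\item[(ii)] $E(W'_{jH})>E(W_{jH})$ and $E(W'_{jL})>E(W_{jL})$, whenever the type concerned is present in both systems.
\end{enumerate}
\end{theorem}

We first rewrite the mean waiting times. For pairs of series $X=(X_I,X_C)$ and $Y=(Y_I,Y_C)$, define the symmetric bilinear forms
\[
[X,Y]_H=\frac{\ip{X_I}{Y_I}}{1-h},\qquad
[X,Y]_L=(1+r)\ip{X_C}{Y_C}+\frac h{1-h}\big(\ip{X_I}{Y_C}+\ip{X_C}{Y_I}\big).
\]
They have nonnegative coefficients, and \eqref{shift} applies to them too. Let $X^s=(\hat I_N^s,\hat C_N^s)$. By \eqref{WH}, \eqref{WL} and \eqref{cov},
\begin{equation}\label{Wform}
E(W_{Nt})=c_t+\sum_s\frac{\Var(s)}{2E(C)}\,[X^s,X^s]_t,\qquad t=H,L,
\end{equation}
where
\[
c_H=\frac{v_N+(1-\rho_N)^2E(C)}{2(1-h)},\qquad c_L=\frac{2\rho_N+1-r}{2}\,E(C).
\]
A promotion does not change the variances of the sources. So it enters \eqref{Wform} only through $h_j$, with $l_j=\rho_j-h_j$. We write $\partial$ for the derivative with respect to $h_j$ at fixed $\rho_j$.

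\begin{lemma}\label{theta}
Let $D$ be log-concave, $w=DJ/q$ and $Z=(qw,aw)$. For either form, $\theta_k=[Z,z^kZ]$ is nonincreasing in $k\geq0$, and $\theta_0>\theta_1$. For the form $L$,
\begin{equation}\label{thetaL}
\theta_0=(2\rho_N+1-r)\ip ww-2h\ip w{uw},\qquad \theta_0-\theta_1\geq(1-h)(1+r)\ip w{uw}.
\end{equation}
\end{lemma}

\begin{proof}
Both $qw=DJ$ and $w$ are regular, by Proposition \ref{key} and Lemma \ref{smooth}. With \eqref{first}, this settles the form $H$. Let $\gamma_k=\ip w{z^kw}$ and $\delta_k=\gamma_{k-1}-\gamma_k$. Expanding the form $L$ gives
\[
\theta_k=(1+r-2hr)\gamma_k+h(\gamma_{k-1}+\gamma_{k+1}).
\]
This is nonincreasing for $k\geq1$, since $1+r-2hr>0$. The formula for $\theta_0$ follows from $\rho_N=h+r-hr$. By \eqref{shift} with $R=\tilde R=qw$ and $P=1/q$, the sequence $\ip{qw}{z^kw}=(1-h)(\gamma_k-r\gamma_{k-1})$ is nonincreasing. In particular $\delta_2\geq r\delta_1$. Therefore
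\[
\theta_0-\theta_1=(1+r-2hr-h)\delta_1+h\delta_2\geq(1-h)(1+r)\delta_1>0.\qedhere
\]
\end{proof}

Next we isolate the dependence on $h_j$. Fix a source, regard $\hat V_j$ as given, and solve \eqref{visit} for $k\neq j$ by iteration. This gives
\[
X=X^0+X^\circ\hat V_j,\qquad \hat I_j=\Lambda+z\Theta\hat V_j,
\]
where $X^0,X^\circ\in\PP^2$ and $\Lambda,\Theta\in\PP$ do not depend on $h_j$. The factor $z$ appears because $I_{j,n}$ precedes $V_{j,n}$. For $s=\eps_j$ we have $X^0=0$. Setting $z=1$ shows that $1+\Theta(1)=1/(1-\rho+\rho_j)$. The remaining equation is $q_j\hat V_j=\rho_j\hat I_j+\hat\eps_j$, so
\[
\hat V_j=K(\rho_j\Lambda+\hat\eps_j),\qquad K=\frac1{1-h_j-l_jz-\rho_jz\Theta}.
\]
Since $\rho_j(1+\Theta(1))<1$, the coefficients of $\kappa=(1-h_j)K$ are the renewal probabilities of a defective renewal process, in which an interval has length $1$ with probability at least $r_j$. Consequently $K\in\PP$ and
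\begin{equation}\label{renewal}
\kappa_0=1,\qquad \kappa_k\leq1,\qquad \kappa_1\geq r_j,\qquad \kappa_{n+k}\geq\kappa_n\kappa_k.
\end{equation}
We have $\partial(1/K)=-u$. Hence $\partial K=uK^2$, in the Banach algebra of absolutely summable series, and
\begin{equation}\label{deriv}
\partial\hat V_j=uK\hat V_j,\qquad \partial X=uKY,\qquad\text{where }Y=X^\circ\hat V_j .
\end{equation}

\subsection{Customers in the other queues}

In this subsection $j<N$, so the two forms and the constants $c_t$ do not depend on $h_j$.

\begin{lemma}\label{eta}
For every source and either form, $\eta_k=[X,z^kY]$ is nonincreasing in $k\geq0$. For the source $\eps_j$ we have $\eta_0>\eta_1$.
\end{lemma}

\begin{proof}
The visit $V_j$ enters the equations of the other queues in the same way as $S_j$. So we can find $X^\circ$ from Lemma \ref{resp}(i), whose proof remains valid with $h_j=l_j=0$:
\[
X^\circ=(q,a)\,G_1\cdots G_{j-1}J^\circ/q,
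\]
where $J^\circ\in\PP$ is defined by \eqref{TJ} with $G_j$ replaced by $1$. We distinguish four cases.

\emph{(a) The source is $\eps_j$.} Then $Y=X$, and Lemmas \ref{resp}(i) and \ref{theta} give both claims.

\emph{(b) The source is $S_m$ with $m\leq j$, or $\eps_m$ with $m<j$.} By \eqref{rel1} and \eqref{rel2},
\begin{equation}\label{back}
\hat V_j=\rho_j\hat C_j^*/b_j=\rho_jG_{j+1}\cdots G_{N-1}\hat C_N/b_j.
\end{equation}
Here $X=(qw,aw)$ and $\hat C_N=aw$, so $Y=PX$ for some $P\in\PP$. Apply Lemma \ref{theta} and \eqref{shift}.

\emph{(c) The source is $S_m$ with $m>j$, or $\eps_m$ with $j<m<N$.} Now the product $D$ in Lemma \ref{resp} contains the factor $a_j$, so $D/a_j$ is log-concave. Thus $X=a_jZ$, where Lemma \ref{theta} applies to $Z=(q,a)\,w/a_j$. By \eqref{rel1} and \eqref{rel2},
\[
a_jG_1\cdots G_{j-1}\hat V_j=\rho_jz\hat C_N^*=\rho_jzbw.
\]
Hence $Y=zPZ$ with $P=\rho_jJ^\circ b/q$, and $P\in\PP$ because $b/q=1+\rho_N/q$. The sequence
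\[
[X,z^{k+1}Z]=(1-h_j)[Z,z^{k+1}Z]+h_j[Z,z^kZ]
\]
is nonincreasing in $k\geq0$. Apply \eqref{shift}.

\emph{(d) The source is $\eps_N$.} Equation \eqref{back} holds again, so both components of $Y$ have the form $P\hat C_N$ with $P\in\PP$. By Lemma \ref{resp}(ii), Lemma \ref{smooth} and Proposition \ref{key}, both $\ip{\hat C_N}{z^k\hat C_N}$ and $\ip{\hat I_N}{z^k\hat C_N}$ are nonincreasing. Apply \eqref{shift} to each term of the form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Take $i=N$, and fix a source and a form. By \eqref{deriv},
\begin{equation}\label{dform}
\partial[X,X]=2[X,uKY]=\frac2{1-h_j}\sum_{k\geq0}\kappa_k(\eta_k-\eta_{k+1}).
\end{equation}
By Lemma \ref{eta} this is nonnegative. It is positive for the source $\eps_j$, which has variance $v_jE(C)>0$. The lower bound now follows from \eqref{Wform}.

For the upper bound, let $y=[Y,Y]$, which is positive since both components of $Y$ are nonzero. Each component is $\kappa$ times a series in $\PP$. By \eqref{renewal}, its coefficients therefore satisfy $Y_{n+k}\geq\kappa_kY_n$. Since $X\geq Y$ coefficientwise,
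\[
\eta_k\geq[Y,z^kY]\geq\kappa_ky,\qquad \eta_{k+1}\geq\kappa_{k+1}y\geq r_j\kappa_ky.
\]
Consider the convex function $\Phi$ given by $\Phi(x)=x^2/y$ for $0\leq x\leq y$ and $\Phi(x)=2x-y$ for $x\geq y$. If $\kappa_k>0$, its chord over $[r_j\kappa_ky,\kappa_ky]\subset[0,y]$ has slope $(1+r_j)\kappa_k$. The slope of a chord is nondecreasing in both endpoints, and $\eta_k\geq\eta_{k+1}$, so
\[
(1+r_j)\kappa_k(\eta_k-\eta_{k+1})\leq\Phi(\eta_k)-\Phi(\eta_{k+1}).
\]
This also holds if $\kappa_k=0$. Summing over $k$, and using $\eta_0\geq y$ and $X-Y=X^0\in\PP^2$, we find
\[
(1+r_j)\sum_k\kappa_k(\eta_k-\eta_{k+1})\leq2\eta_0-y=[X,X]-[X^0,X^0]\leq[X,X].
\]
Since $(1-h_j)(1+r_j)=1+\rho_j-2h_j$, Equation \eqref{dform} gives
\[
\partial\big((1+\rho_j-2h_j)[X,X]\big)\leq0.
\]
As $c_t>0$ in \eqref{Wform}, the product $(1+l_j-h_j)E(W_{Nt})$ is strictly decreasing in $h_j$. This is the upper bound.

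To see that the bounds are sharp, take $N=2$, $j=1$ and deterministic switch-over times, and let the arrival rates of $Q_2$ tend to zero. Then $X^{\eps_1}\to(1/q_1,1/q_1)$, and the mean waiting time of either type in $Q_2$ tends to
\[
\frac{S_1+S_2}{2(1-\rho_1)}+\frac{v_1}{2(1-\rho_1)(1+l_1-h_1)}.
\]
The ratio approaches the upper bound as $S_1+S_2\to0$, and the lower bound as $S_1+S_2\to\infty$.
\end{proof}

\subsection{Customers in the same queue}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Take $j=N$. Now $\partial r=-(1-r)/(1-h)<0$, so $c_H$ and $c_L$ are strictly increasing in $h$. It remains to show that $[X,X]_H$ and $[X,X]_L$ are nondecreasing for every source.

\emph{High priority.} By Lemma \ref{resp}, $\hat I_N$ equals $DJ$ or $zTJ/q$, and so it is regular. If $s\neq\eps_N$, then $\hat V_N=\rho_N\hat I_N/q$. If $s=\eps_N$, then $Y=X$. In both cases \eqref{deriv} gives $\partial\hat I_N=uP\hat I_N$ with $P\in\PP$. Hence $\partial\ip{\hat I_N}{\hat I_N}\geq0$ by \eqref{shift}. The factor $1/(1-h)$ increases as well.

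\emph{Low priority, $s\neq\eps_N$.} Here $X=(qw,aw)$ with $\partial w=uKw$, and $[X,X]_L=\theta_0$ is given by \eqref{thetaL}. We differentiate both the coefficients and $w$ in that formula:
\[
\partial\theta_0=\frac{1-r}{1-h}\ip ww-2\ip w{uw}+\frac2{1-h}\sum_{k\geq0}\kappa_k(\theta_k-\theta_{k+1}).
\]
By Lemma \ref{theta}, the last term is at least $2(1+r)\ip w{uw}$. So $\partial\theta_0\geq0$.

\emph{Low priority, $s=\eps_N$.} Here $X=z(Tw,w)$ with $w=J/q$, and $\partial X=uKX$. As in case (d) of Lemma \ref{eta}, each of the three terms of $[X,z^kX]_L$ is nonincreasing in $k$. So $[X,uKX]_L\geq K_0(1+r)\ip w{uw}$, where $K_0=1/(1-h)$. Including the derivatives of the coefficients of the form,
\[
(1-h)\,\partial[X,X]_L\geq-(1-r)\ip ww+\frac{2\ip{Tw}w}{1-h}+2(1+r)\ip w{uw}.
\]
This is nonnegative by \eqref{YW}.
\end{proof}

By the pseudo-conservation law \cite[Section 7]{BA}, the sum $\sum_i\big(h_iE(W_{iH})+l_iE(W_{iL})\big)$ equals $E(C)\sum_il_i\rho_i$ plus terms that a promotion does not change. So this sum decreases by $(h_j'-h_j)\rho_jE(C)$, although every mean waiting time in it increases: only the weights move in a favourable direction. Combining the law with Theorem \ref{main}(i), for $h_j=0$ and $h_j'=\rho_j$, gives a result for the classical model.

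\begin{corollary}
Under the assumptions of Section \ref{model}, let every queue be gated or exhaustive. Changing $Q_j$ from gated to exhaustive service lowers $E(W_j)$ by more than $\rho_jE(C)$, and
\[
E(W_i)<E(W_i')<\frac{1+\rho_j}{1-\rho_j}\,E(W_i)\qquad\text{for all }i\neq j.
\]
\end{corollary}

\section{Higher moments}\label{higher}

One might expect Theorem \ref{main}(i) to come from an ordering of the distributions. The next result shows that waiting times in other queues need not increase in the increasing convex order, and hence not in the usual stochastic order either.

\begin{theorem}\label{counter}
For every sufficiently large integer $p$ there is a stable system with three queues and bounded service and switch-over times, and a promotion in $Q_1$, such that $E\big((W'_{3H})^p\big)<E\big(W_{3H}^p\big)$.
\end{theorem}

In the example, the relevant long intervisit times occur when a rare long job meets the after-effect of a rare long switch-over time. Promoting the long jobs makes the worst such meeting less likely.

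\begin{proof}
\emph{Step 1: a deterministic inequality.} Take three gated queues with loads $\alpha$, $0.49$ and $0.49$. Let $x_m$, $d_k$ and $g_k$ be the coefficients of $\hat V_1^{S_2}$, $\hat I_3^{S_2}$ and $\hat I_3^{\eps_1}$, with $g_k=0$ for $k<0$. Note that $x_0=0$. As $\alpha\downarrow0$, Lemma \ref{resp} and $\hat V_1^{S_2}=\alpha z\hat C_3^{*S_2}$ give the following limits in $\ell^1$:
\[
d,\ g\to1+0.49\,e(z),\qquad x/\alpha\to e(z)-1+z,\qquad\text{where } e(z)=\frac1{1-1.2201z+0.2401z^2}.
\]
We have $e_0=1$, $e_1=1.2201$, $e_2=1.2485\ldots$ and $e_3=1.2304\ldots$. The relation $e_{k+1}-e_k=0.2401(e_k-e_{k-1})-0.02e_k$ shows that the sequence keeps decreasing after $e_2$.

In the limit, therefore, $d_0=g_0=1.49$, while $d_k=g_k<0.62$ for $k\geq1$, with a unique maximum at $k=2$. So among the numbers $d_k+g_{k-m}$ with $k\geq0$ and $m\geq1$, the one with $k=m=2$ exceeds all others by a fixed margin. Also $(x_2-x_1)/\alpha\to e_2-e_1-1<0$. Fix $\alpha\in(0,0.02)$ so small that the margin stays positive and $x_2<x_1$. Define
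\[
A_n=\sum_{m\geq1}(x_m-x_{m-1})\sum_{k\geq0}(d_k+g_{k-m})^n.
\]
By dominated convergence, $A_n/(d_2+g_0)^n\to x_2-x_1$. Hence $A_n<0$ for all large $n$. Fix such an $n$, and let $p=n-1$.

\emph{Step 2: the family of one switch-over time.} Realise the above loads by \emph{short} low priority customers with constant service time $\beta<1$. Add \emph{long} type $1L$ customers, with service time $1$ and a small arrival rate $\nu$. The promotion applies to exactly the long customers.

Consider a switch-over time $S_{2,0}$ of length $1$. Its \emph{family} consists of this period, the services of the customers who arrive during it, the services of those who arrive during these services, and so on. The visit in which a customer is served is determined by his type and by the visit or switch-over in which he arrives. Let $U_k$ be the time that the family contributes to $I_{3,k}$, and let $M_n=E\sum_kU_k^n$.

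The total time $\Xi$ of the family is distributed as an $M/G/1$ busy period with initial work $1$. Its moments are bounded uniformly in $\beta$ and in small $\nu$. Let $L$ be the number of long customers in the family, and let $\Xi_3$ be a busy period with initial work $3$. The Mecke formula for the Poisson stream of long customers gives $E\big(\Xi^nL(L-1)\big)\leq\nu^2E(\Xi_3^{n+2})$. So families with $L\geq2$ contribute $O(\nu^2)$ to $M_n$ and to $M_n'$. Families with $L=0$ contribute equally to both.

For $L=1$, first generate the family without long customers. Let $\tilde x_m$, $\tilde y_m$ and $\tilde d_k$ be its contributions to $V_{1,m}$, $I_{1,m}$ and $I_{3,k}$. Independently, generate the family of one long customer served in $V_{1,0}$, with no further long customers, and let $\tilde g_k$ be its contribution to $I_{3,k}$. Let $\tilde\Xi$ be the total time of these two families. The single long customer is served in $V_{1,m}$ if he arrives during a set of length $\tilde y_m+\tilde x_{m-1}$ before the promotion, and of length $\tilde y_m+\tilde x_m$ after it. The absence of other long customers gives a factor $\exp(-\nu\tilde\Xi)$. Thus
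\begin{equation}\label{firstorder}
M_n'-M_n=\nu\,E\sum_{m\geq1}(\tilde x_m-\tilde x_{m-1})\sum_{k\geq0}(\tilde d_k+\tilde g_{k-m})^n+O(\nu^2).
\end{equation}

The variables $\tilde x_m,\tilde d_k,\tilde g_k$ have means $x_m,d_k,g_k$. Each has variance $O(\beta)$, by induction over the visits, because the short work in a visit is $\beta$ times a conditionally Poisson variable. The means are summable and do not depend on $\beta$. So the three sequences converge to $x,d,g$ in $\ell^1$, in probability, as $\beta\downarrow0$. The double sum in \eqref{firstorder} is continuous on $(\ell^1)^3$. It is bounded in absolute value by $2\tilde\Xi^{n+1}$, and hence uniformly integrable. Its expectation therefore tends to $A_n<0$. We can now fix first $\beta$, and then $\nu$, such that $M_n'<M_n$.

\emph{Step 3: the steady state.} Let $S_1=S_3=\tau^2$. Let $S_2$ equal $1$ with probability $\tau$, and $0$ otherwise. The intervisit time $I_3$ is the sum of the independent contributions of the families of all switch-over times up to its end. A busy period with initial work $\tau^2$ has moments $O(\tau^2)$. So for $1\leq k\leq n$, the $k$-th moments of the contributions add up to $\tau M_k+O(\tau^2)$. In the expansion of $E(I_3^n)$, the terms that involve two or more families therefore total $O(\tau^2)$, and
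\[
E(I_3^n)=\tau M_n+O(\tau^2).
\]
The same holds after the promotion. Fix $\tau>0$ such that $E\big((I_3')^n\big)<E(I_3^n)$.

Finally, add type $3H$ customers with service time $1$. By \cite[Equation (5.1)]{BA}, $W_{3H}$ is the sum of two independent variables. One is the waiting time in an $M/G/1$ queue with only type $3H$ customers. The other is a residual service time $B_{3L}$ with probability $r_3$, and a residual intervisit time otherwise. The moments of $I_3$ are continuous as $\lambda_{3H}\downarrow0$, by thinning of this stream and dominated convergence. Hence
\[
\lim_{\lambda_{3H}\downarrow0}E(W_{3H}^p)=\frac{0.49\,\beta^p}{p+1}+\frac{E(I_3^{p+1})}{(p+1)E(C)},
\]
and likewise after the promotion. Any sufficiently small $\lambda_{3H}>0$ completes the example.
\end{proof}

\section{Numerical illustration}

Example 1 of \cite{BA} has two queues, with $\rho_1=0.6$, $\rho_2=0.2$ and exponential service times with mean $1$. The second queue is gated. The first is gated, mixed or exhaustive. The order of service within a visit to $Q_1$ does not affect $Q_2$, so for $Q_2$ these cases amount to two successive promotions, from $h_1=0$ to $0.2$ and then to $0.6$. Table \ref{tab} shows the two monotone quantities of Theorem \ref{main}(i).

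\begin{table}[h!]
\begin{center}
\begin{tabular}{|l|l|r|r|r|}
\hline
Switch-over times & & $h_1=0$ & $h_1=0.2$ & $h_1=0.6$\\
\hline
exponential, mean 1 & $E(W_2)$ & 9.69 & 10.51 & 14.88\\
 & $(1+l_1-h_1)E(W_2)$ & 15.50 & 12.62 & 5.95\\
\hline
deterministic, 10 & $E(W_2)$ & 63.25 & 64.00 & 68.00\\
 & $(1+l_1-h_1)E(W_2)$ & 101.20 & 76.80 & 27.20\\
\hline
\end{tabular}
\caption{Effect of promotions in $Q_1$ on $Q_2$, computed from Tables 1 and 2 of \cite{BA}.}\label{tab}
\end{center}
\end{table}

There is no conflict between Theorem \ref{main}(ii) and the gain for low priority customers observed in \cite{BA}. With the deterministic switch-over times, the mean waiting time in a gated $Q_1$ without priorities is $84.25$. Letting a third of the customers overtake raises it to $94.78$ for the others. Letting that third pass the gate as well lowers it to $90.42$. A promotion takes both steps at once, and the theorem shows that the second step never fully compensates for the first.

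\section{Possible extensions and variations}

\paragraph{Priorities within gated or exhaustive queues.} Suppose that $Q_i$, $i\neq j$, is purely gated or purely exhaustive and has several non-preemptive priority levels. The mean waiting time of each level is then a positive multiple of $E(C_i^2)$ in the gated case, and an affine function of $E(I_i^2)$ with positive coefficients in the exhaustive case \cite{BAB}. A promotion in $Q_j$ does not change these coefficients. The proof of Theorem \ref{main}(i) therefore applies to every level.

\paragraph{Variances.} Theorem \ref{counter} concerns high moments and three queues. It leaves open whether the variances of the waiting times in the other queues always increase, as they do in the tables of \cite{BA}. It also leaves open whether the increasing convex ordering holds when there are only two queues.

\paragraph{Other disciplines.} The heavy traffic result of \cite{ML} also covers disciplines such as binomial-gated service. Our proof uses the log-concavity of $G_k$, and the fact that a promotion leaves the variances of the sources unchanged. We do not know whether the monotonicity holds for these disciplines at every load.

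\end{document}
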